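# Sharp Conditions for Gradient Convergence in a Barrier Method for Stackelberg and Min–Max Problems with a Strongly Convex Lower Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper examines the gradients computed by the barrier method of Shimizu and Aiyoshi. The lower level is assumed to be a twice continuously differentiable, strongly convex program with a bounded feasible set and a Slater point. Its constraints may depend on the upper level variables, and neither linear independence nor strict complementarity is required. For a separable barrier $\phi$ obeying a mild regularity condition, it is proved that the gradients converge in mean square for all such problems if and only if $\phi'(s)/(s\phi'(s^2))\to0$ as $s\to0$. The inverse barrier meets this criterion and the logarithmic barrier does not. For analytic data, one upper level variable and the barrier $s^{-\alpha}$, the exact worst-case order of the error in $L^p$ is determined for every $p>1$. Convergence is then guaranteed precisely when $p<2+\alpha$. For the inverse barrier with parameter $r$, the threshold is $3$ and the worst root-mean-square error has order $r^{1/12}$. The objective of the min–max problem has no finite threshold. These orders are attained by examples with quadratic data.**

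## I. Introduction

The subject of this paper is the accuracy of the gradients that a barrier method supplies to the upper level of a Stackelberg problem.

Shimizu and Aiyoshi [17] replaced the follower's response $y(x)$ by the minimizer $y^r(x)$ of a barrier function with parameter $r$. They proved that the responses converge and that accumulation points of the leader's solutions are optimal. Their theory admits a general barrier and unseparate (coupled) constraints, and its only lower level constraint qualification is Slater's condition. Their algorithm, however, runs on the Jacobian $\nabla y^r$, about which the convergence theorems say nothing. They close by pointing to the growth of sensitivity for small $r$ as a practical obstacle. We ask how far convergence of $y^r$ can be strengthened to convergence of $\nabla y^r$, and whether the choice of barrier matters.

Fiacco [4] proved convergence of barrier sensitivities under second-order sufficiency, strict complementarity and linear independence of the active gradients (LICQ). For bilevel problems and the logarithmic barrier, Jiang *et al.* [10] proved convergence at strictly complementary points under LICQ; see also [8] for a fixed polyhedron. Xu *et al.* [18] removed strict complementarity, kept LICQ, and located the limits in an outer estimate of the generalized Jacobian. Requiring LICQ at every $x$ is a substantial restriction [9]. For definable families, Schechtman [16] describes limits of gradients qualitatively. Without LICQ the response is pointwise Lipschitz and Hölder continuous, but need not be locally Lipschitz [13], [6], [11]. The Jacobians can then be unbounded, and pointwise results do not control their mean-square error.

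We consider a strongly convex lower level under Slater's condition, with separable barriers, and obtain three results.

1. For $C^2$ data in any dimension, we characterize the regular barriers for which the Jacobians always converge in mean square (Theorem 1). The inverse barrier of [5], used in the computations of [17], is one of them. The logarithmic barrier is not.
2. For analytic data, one upper level variable and a power barrier of order $\alpha$, we find the exact worst-case order of the $L^p$ error for $p>1$ (Theorem 2). The threshold for convergence is $p=2+\alpha$.
3. In the setting of item 2, with $\alpha>0$, we find the exact order for the min–max objective when $1<p<\infty$ (Theorem 3).

The proofs use several known ideas. Estimate (11) is an error bound of the type in [13], [7]. Inequality (9) is a differential form of the relation between the minimizer and the marginal function used by Ross and Witt Nyström [14]. Measuring the loss of strong convergence by a limit measure is standard [3], and Lemma 4 is a curve selection argument of Łojasiewicz type. To our knowledge, the criterion on the barrier and the exact orders are new.

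## II. Formulation of the Problem

Let $\Omega\subset R^{n_1}$ be open and $X\subset\Omega$ compact. The Stackelberg problem is

$$\min_{x\in X}F(x,y(x))\quad\text{subject to}\quad G(x,y(x))\le0, \tag{1a}$$

$$y(x)=\arg\min_{y\in R^{n_2}}\{f(x,y)\mid g_i(x,y)\le0,\ i=1,\dots,m\}, \tag{1b}$$

where $F$ and $G$ are continuously differentiable. The following assumptions on the lower level are in force throughout.

a) For each $x\in\Omega$, some $y$ satisfies $g(x,y)<0$. The feasible sets of (1b) lie in a common compact set.

b) The functions $f$ and $g_i$ are $C^2$ on $\Omega\times R^{n_2}$, each $g_i$ is convex in $y$, and $\nabla^2_{yy}f$ is positive definite.

The barrier method replaces $y(x)$ by the minimizer $y^r(x)$ of

$$P^r(x,y)=f(x,y)+r\sum_{i=1}^m\phi(-g_i(x,y)),\qquad r>0. \tag{2}$$

We call the barrier *regular*, and always assume it to be so, if the following holds.

c) $\phi$ is $C^2$ on $(0,\infty)$, $\phi(s)\to\infty$ as $s\to0$, $\psi=-\phi'>0$ and $\phi''>0$. The ratio $s\phi''(s)/\psi(s)$ is bounded above and away from zero on $(0,1]$.

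The ratio then has such bounds on every interval $(0,T]$. Integration gives constants $\kappa,\kappa'>0$ with

$$(t/s)^{\kappa}\le\psi(s)/\psi(t)\le(t/s)^{\kappa'},\qquad 0<s\le t\le T. \tag{3}$$

The *power barrier of order* $\alpha$ is $\phi(s)=s^{-\alpha}/\alpha$ for $\alpha>0$, and $\phi(s)=-\log s$ for $\alpha=0$. In both cases $\psi(s)=s^{-1-\alpha}$. The inverse barrier has $\alpha=1$.

By the implicit function theorem, $y^r(x)$ is $C^1$ in $(x,r)$. The algorithm of [17] uses $\nabla_xF+\nabla_yF\,\nabla y^r$ and the analogous expression for $G$. Since $F$ may be any coordinate of $y$, we state the results for $\nabla y^r$ itself.

Two scales govern the analysis. For small $r$, define $w=w(r)$ and $u=u(r)$ by

$$r\psi(w)=1,\qquad r\psi(u)=u. \tag{4}$$

Thus $w$ is the slack of a constraint with unit multiplier, and $u$ is the slack of a constraint whose slack and multiplier are equal. We have $w<u$, and both tend to zero. For a power barrier,

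$$w=r^{1/(1+\alpha)},\qquad u=r^{1/(2+\alpha)}\le\sqrt w .$$

Let $L=f+\lambda^Tg$, and let $\Lambda(x)$ be the set of Lagrange multipliers of (1b). It is a nonempty polytope by a). Put $V(x)=f(x,y(x))$ and $V^r(x)=P^r(x,y^r(x))$. At the point $(x,y^r(x))$ we write

$$s_i=-g_i,\quad \lambda_i=r\psi(s_i),\quad b_i=r\phi''(s_i),\quad a_i=\nabla_yg_i,\quad H=\nabla^2_{yy}L,$$

with $a_i$ a column vector. Then $\nabla_yL=0$, and $b_i$ lies between two positive multiples of $\lambda_i/s_i$. Since $\psi$ decreases,

$$\min\{\lambda_i,s_i\}\le u. \tag{5}$$

For $x$ in a compact set, $H\succeq\mu I$ with some $\mu>0$. Positive constants $C$ and $c$ may depend on the problem, the barrier, the exponent $p$ and the region considered, but not on $r$, which is always taken sufficiently small.

## III. Mean-Square Convergence for the Stackelberg Problem

We first recall the convergence theory, in a form that includes the multipliers.

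*Lemma 1:* Let $x^k\to\bar x\in\Omega$ and $r^k\to0$, with $r^k\ge0$. If $r^k>0$, let $(y^k,\lambda^k)$ be the pair $(y^r,\lambda)$ at $(x^k,r^k)$. If $r^k=0$, let $y^k=y(x^k)$ and $\lambda^k\in\Lambda(x^k)$. Then $y^k\to y(\bar x)$, the sequence $\{\lambda^k\}$ is bounded, and its accumulation points lie in $\Lambda(\bar x)$.

*Proof:* Consider any subsequence on which $y^k\to\tilde y$. By (5), $\min\{\lambda_i^k,-g_i(x^k,y^k)\}\to0$.

If $|\lambda^k|\to\infty$, a limit $\hat\lambda\ge0$ of $\lambda^k/|\lambda^k|$ satisfies $\hat\lambda^Tg=0$ and $\nabla_y(\hat\lambda^Tg)=0$ at $(\bar x,\tilde y)$. The convex function $\hat\lambda^Tg(\bar x,\cdot)$ then has minimum zero, contrary to a). Hence the multipliers are bounded. Each accumulation point satisfies the Kuhn–Tucker conditions together with $\tilde y$, so $\tilde y=y(\bar x)$. ∎

Consequently $y$ is continuous, and $y^r\to y$ uniformly on compact sets. Since $\lambda_i=\psi(s_i)/\psi(w)$, (3) gives on such sets

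$$\lambda_i\le C,\qquad s_i\ge cw,\qquad b_i\le C/w. \tag{6}$$

It also shows that $s_i=O(w)$ and $b_i\to\infty$ along any sequence on which $\lambda_i$ stays away from zero. By convexity, $-Cr\le r\phi(s_i)\le r\phi(\epsilon)+\lambda_i\epsilon$ for every $\epsilon>0$. Thus $V^r\to V$ uniformly on compact sets.

Let $n_1=1$ for now, and denote differentiation in $x$ by a dot. Put $z=(1,\dot y^r)$ and $\gamma_i=\partial_xg_i+a_i^T\dot y^r$. Differentiating $\nabla_yL=0$ gives

$$H\dot y^r+\sum_i b_i\gamma_ia_i=-\partial_x\nabla_yL. \tag{7}$$

With $\nabla^2L$ the Hessian in $(x,y)$ at fixed $\lambda$, it follows that

$$\dot V^r=\partial_xL,\qquad \ddot V^r=z^T\nabla^2L\,z+\sum_i b_i\gamma_i^2. \tag{8}$$

On a compact interval, therefore, $\dot V^r$ is bounded and $\ddot V^r\ge\frac\mu2|\dot y^r|^2-C_0$. The functions $W^r=V^r+C_0x^2/2$ and $W=V+C_0x^2/2$ are convex there, and

$$\frac\mu2\int_{x'}^{x''}|\dot y^r|^2dx\le\dot W^r(x'')-\dot W^r(x')\le C. \tag{9}$$

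So $y$ is absolutely continuous and $\dot y^r\to\dot y$ weakly in $L^2$. Convexity also gives $\dot V^r\to\dot V$ at every interior point where $V$ is differentiable.

When $n_1>1$, (9) holds with one constant for all coordinate segments of a compact box in $\Omega$. In that case $\nabla y$ denotes the matrix of partial derivatives, which exist almost everywhere.

Strong convergence requires finer local information. Fix $\bar x\in\Omega\subset R$, and write

$$\bar y=y(\bar x),\qquad \bar a_i=\nabla_yg_i(\bar x,\bar y),\qquad \theta=|x-\bar x|+u. \tag{10}$$

*Lemma 2:* For $(x,r)$ near $(\bar x,0)$,

$$|y^r(x)-\bar y|\le C\theta,\qquad |y(x)-\bar y|\le C|x-\bar x|. \tag{11}$$

*Proof:* The second estimate is the limit of the first. Suppose the first fails. Then there is a sequence $(x,r)\to(\bar x,0)$ on which $t=|y^r(x)-\bar y|$ satisfies $\theta/t\to0$. We may assume that $(y^r-\bar y)/t\to\eta$, that $\lambda\to\bar\lambda\in\Lambda(\bar x)$, and that $J=\{i\mid\lambda_i>u\}$ is constant.

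For $i\in J$ we have $s_i\le u=o(t)$, so $g_i(\bar x,\bar y)=0$ and $\bar a_i^T\eta=0$. For $i\notin J$ we have $\bar\lambda_i=0$ and $\lambda_i=o(t)$. The two stationarity conditions give

$$\nabla_yL(x,y^r,\lambda)-\nabla_yL(\bar x,\bar y,\lambda)+\sum_i(\lambda_i-\bar\lambda_i)\bar a_i=0.$$

Taking the inner product with $\eta/t$ and passing to the limit, we obtain $\eta^T\nabla^2_{yy}L(\bar x,\bar y,\bar\lambda)\eta=0$. This is impossible, since $|\eta|=1$. ∎

*Lemma 3:* For $(x,r)$ near $(\bar x,0)$, every solution $(v,\xi,h,q)$ of

$$Hv+\sum_i\xi_ia_i=h,\qquad \xi_i=b_i(a_i^Tv+q_i) \tag{12}$$

satisfies

$$|v|^2+\sum_i\xi_i^2/b_i\le C\Big(|h|^2+\sum_ib_iq_i^2\Big), \tag{13}$$

$$|v|\le C\Big(|h|+\theta|\xi|+\sum_i\min\{1,b_i\}|q_i|\Big). \tag{14}$$

*Proof:* Multiplication of (12) by $v^T$ gives

$$v^THv+\sum_i\xi_i^2/b_i=h^Tv+\sum_i\xi_iq_i,$$

and (13) follows from Young's inequality.

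Suppose that (14) fails. By homogeneity, there is a sequence $(x,r)\to(\bar x,0)$ of solutions with $|v|=1$ and $v\to\eta$, on which the expression in parentheses in (14) tends to zero. Multiplication of (12) by $\eta^T$ gives

$$\eta^THv+\sum_i\xi_i\,a_i^T\eta=\eta^Th\to0 .$$

The first term has lower limit at least $\mu$. It is therefore enough to show that each term of the sum is at least $-o(1)$.

If $\bar a_i^T\eta=0$, then $|a_i^T\eta|\le C\theta$ by Lemma 2, and the term tends to zero.

If $\bar a_i^T\eta\ne0$, the term is $b_i(a_i^Tv+q_i)a_i^T\eta$, where $a_i^Tv$ and $a_i^T\eta$ have the same nonzero limit. On the part of the sequence with $b_i\ge1$ we have $q_i\to0$, so the term is eventually nonnegative. On the remaining part it is eventually at least $-Cb_i|q_i|$, which tends to zero. ∎

*Corollary 1:* For $(x,r)$ near $(\bar x,0)$,

$$|\dot y^r|\le C\theta/w,\qquad \ddot V^r\le C/w. \tag{15}$$

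For a power barrier, moreover,

$$|y^r-y|+r|\partial_ry^r|\le C\min\{\sqrt w,\theta\}. \tag{16}$$

*Proof:* Equation (7) is (12) with $v=\dot y^r$, $\xi_i=b_i\gamma_i$, and bounded $h$ and $q$. By (6) and (13), $|v|^2+\sum b_i\gamma_i^2\le C/w$ and $|\xi|\le C/w$. Now (14), (8) and $\theta\ge w$ give (15).

Applying $r\partial_r$ to the stationarity condition gives (12) with $v=r\partial_ry^r$, $h=0$ and $q_i=\lambda_i/b_i\le Cs_i$. For a power barrier,

$$\lambda_is_i=w\lambda_i^{\alpha/(1+\alpha)}\le Cw. \tag{17}$$

Hence $b_iq_i^2\le Cw$, and (13) yields $|v|\le C\sqrt w$ and $|\xi|\le C$. By (5), $\min\{1,b_i\}q_i\le Cu$, so (14) yields $|v|\le C\theta$.

Integrating $|\partial_ry^r|\le C\sqrt w/r$ from $0$ to $r$ gives $|y^r-y|\le C\sqrt w$. Lemma 2 gives $|y^r-y|\le C\theta$. ∎

We can now characterize the barriers.

*Theorem 1:* Let $\phi$ satisfy c). The following statements are equivalent.

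i) For every problem satisfying a) and b), in any dimensions, and every compact $X\subset\Omega$,

$$\lim_{r\to0}\int_X|\nabla y^r-\nabla y|^2dx=0.$$

ii) This convergence holds for Example 1 of Section VI.

iii) $\phi'(s)/\big(s\,\phi'(s^2)\big)\to0$ as $s\to0$.

*Proof:* At $s=u$, the ratio in iii) equals $\psi(w)/\psi(u^2)$. By (3), statement iii) is therefore equivalent to

$$u^2/w\to0. \tag{18}$$

Clearly i) implies ii), and the lower bound (26) proved in Example 1 shows that ii) implies (18). It remains to derive i) from (18).

*(Reduction to a Measure on the Line):* Cover $X$ by finitely many compact boxes in $\Omega$. By Fubini's theorem, (9) and dominated convergence, it suffices to treat $n_1=1$.

Let $K\subset\Omega$ be a compact interval. By (9), every sequence $r\to0$ has a subsequence on which the measures $|\dot y^r-\dot y|^2dx$ converge weakly to a finite measure $\omega$ on $K$. Since $K$ can be enlarged slightly, it suffices to prove that $\omega$ vanishes in the interior of $K$.

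Fix an interior point $\bar x$ and put $K_\delta=(\bar x-\delta,\bar x+\delta)$. We use only those $\delta$ for which $V$ is differentiable at both endpoints, which excludes countably many values. Weak lower semicontinuity and (9) give

$$\omega(K_\delta)\le4\limsup_{r\to0}\int_{K_\delta}|\dot y^r|^2dx\le C\big(\dot W(\bar x+\delta)-\dot W(\bar x-\delta)\big). \tag{19}$$

We shall show that $\omega$ has finite upper density outside a countable set, zero density almost everywhere, and no atoms. A singular measure is carried by its points of infinite density [15, Theorem 7.15], so the first and third facts remove the singular part of $\omega$. The second removes its absolutely continuous part.

*(Finite Density Outside a Countable Set):* Write $\Delta=x-\bar x$ and $\ell(\lambda)=\partial_xL(\bar x,\bar y,\lambda)$. Uniformly for $\lambda\in\Lambda(\bar x)$,

$$L(x,y,\lambda)=V(\bar x)+\ell(\lambda)\Delta+O(\Delta^2+|y-\bar y|^2). \tag{20}$$

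For each such $\lambda$ we have $V(x)\ge L(x,y(x),\lambda)$. On the other hand, every sequence $x^k\to\bar x$ has a subsequence whose multipliers converge to some $\bar\lambda\in\Lambda(\bar x)$. The constraints with $\bar\lambda_i>0$ are eventually active along it, so that $V(x^k)=L(x^k,y(x^k),\bar\lambda)$. With (11) and (20), these facts give

$$V(x)=V(\bar x)+\max_{\lambda\in\Lambda(\bar x)}\ell(\lambda)\Delta+O(\Delta^2).$$

In particular, we recover the classical formulas [1] for the right and left derivatives of $V$ at $\bar x$, namely $\ell_+=\max_{\Lambda(\bar x)}\ell$ and $\ell_-=\min_{\Lambda(\bar x)}\ell$.

Outside a countable set of points $\bar x$, these derivatives agree. The convex function $W$ then exceeds its tangent line at $\bar x$ by $O(\Delta^2)$, which implies $\dot W(\bar x\pm\delta)=\dot W(\bar x)+O(\delta)$. By (19), $\omega(K_\delta)=O(\delta)$.

*(Zero Density Almost Everywhere):* For $J\subset\{1,\dots,m\}$, let $E_J$ be the set of $x$ at which some element of $\Lambda(x)$ has support $J$. A subset of the line has at most countably many isolated points. Hence almost every $\bar x$ has the following properties:

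- $y$ is differentiable at $\bar x$, and $\int_{K_\delta}|\dot y-\dot y(\bar x)|^2dx=o(\delta)$;
- the one-sided derivatives of $V$ have the expansion $\dot V(\bar x)+\ddot V(\bar x)\Delta+o(\Delta)$;
- $\bar x$ is not an isolated point of any $E_J$.

Fix such a point and put $\bar z=(1,\dot y(\bar x))$. We claim that every $\bar\lambda\in\Lambda(\bar x)$, with support $J$, satisfies the following relations at $(\bar x,\bar y,\bar\lambda)$:

$$\begin{gathered}\partial_xg_i+\bar a_i^T\dot y(\bar x)=0\quad(i\in J),\qquad \bar z^T\nabla^2L\,\bar z=\ddot V(\bar x),\\ \partial_x\nabla_yL+\nabla^2_{yy}L\,\dot y(\bar x)=\sum_{i\in J}\pi_i\bar a_i\quad\text{for some numbers }\pi_i.\end{gathered} \tag{21}$$

Since $L$ is affine in the multiplier, it suffices to consider a vertex $\bar\lambda$ of $\Lambda(\bar x)$. The vectors $\bar a_i$, $i\in J$, are then linearly independent. Choose $x^k\to\bar x$ in $E_J\setminus\{\bar x\}$.

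The equations $g_i(x^k,y(x^k))=0$, $i\in J$, give the first relation. Expanding both sides of $V(x^k)=L(x^k,y(x^k),\bar\lambda)$ to second order gives the second. Finally, $\nabla_yL(x^k,y(x^k),\bar\lambda)$ lies in the span of the vectors $\nabla_yg_i(x^k,y(x^k))$, $i\in J$. By linear independence, these spans converge to the span of the $\bar a_i$. Dividing by $x^k-\bar x$ and passing to the limit gives the third relation.

Next we show that for every $\epsilon>0$ and all $(x,r)$ near $(\bar x,0)$,

$$\ddot V^r(x)\ge\ddot V(\bar x)-\epsilon+\tfrac\mu2|v|^2,\qquad v=\dot y^r(x)-\dot y(\bar x). \tag{22}$$

Otherwise, take a violating sequence $(x,r)\to(\bar x,0)$ with $\lambda\to\bar\lambda\in\Lambda(\bar x)$, and let $J$ be the support of $\bar\lambda$. By (21), $\bar a_i^Tv=\gamma_i+o(1)(1+|v|)$ for $i\in J$. Substituting $z=\bar z+(0,v)$ in (8) and using (21) again, we obtain

$$\ddot V^r\ge\ddot V(\bar x)+\mu|v|^2+\sum_{i\in J}(2\pi_i\gamma_i+b_i\gamma_i^2)-o(1)(1+|v|^2).$$

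Each term of the sum is at least $-\pi_i^2/b_i$, and $b_i\to\infty$ for $i\in J$. Thus (22) eventually holds on the sequence, a contradiction.

Integrating (22) over $K_\delta$ for small $\delta$ gives

$$\frac\mu2\limsup_{r\to0}\int_{K_\delta}|\dot y^r-\dot y(\bar x)|^2dx\le\dot V(\bar x+\delta)-\dot V(\bar x-\delta)-2\delta\ddot V(\bar x)+2\delta\epsilon .$$

The right side is $2\delta\epsilon+o(\delta)$. Since $\epsilon$ is arbitrary, the choice of $\bar x$ yields $\omega(K_\delta)=o(\delta)$.

*(Absence of Atoms):* Only this step uses (18). Let $\bar x$ be any interior point and let $\epsilon>0$. We claim that for some $M>0$ and all small $r$,

$$\dot V^r(\bar x+Mw)\ge\ell_+-\epsilon. \tag{23}$$

If not, there is a sequence with $r\to0$, $\Delta\to0$, $\Delta/w\to+\infty$ and $\dot V^r(\bar x+\Delta)<\ell_+-\epsilon$. We may assume that $\lambda\to\bar\lambda\in\Lambda(\bar x)$, and then $\ell(\bar\lambda)\le\ell_+-\epsilon$ by (8). Choose $\lambda^+\in\Lambda(\bar x)$ with $\ell(\lambda^+)=\ell_+$. Since $s_i=O(w)$ whenever $\bar\lambda_i>0$,

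$$L(x,y^r,\lambda^+)\le f(x,y^r)=L(x,y^r,\bar\lambda)+O(w).$$

By (20) and (11), this gives $\epsilon\Delta\le C(w+\Delta^2+u^2)=o(\Delta)$, a contradiction. In the same way, $\dot V^r(\bar x-M'w)\le\ell_-+\epsilon$ for some $M'>0$ and all small $r$.

On the central interval, (15) and (18) give

$$\int_{\bar x-M'w}^{\bar x+Mw}|\dot y^r|^2dx=O\big((w+u)^2/w\big)\to0 .$$

Apply (9) to the two remaining parts of $K_\delta$. With (23), its counterpart on the left, and the first inequality of (19), we get

$$\omega(\{\bar x\})\le C\big(\dot V(\bar x+\delta)-\ell_++\ell_--\dot V(\bar x-\delta)+2C_0\delta+2\epsilon\big),$$

where $C$ is independent of $\delta$ and $\epsilon$. Letting both tend to zero gives $\omega(\{\bar x\})=0$. ∎

For a power barrier the ratio in iii) is $s^\alpha$. Every positive order therefore succeeds, while the logarithm fails. The criterion is finer than power growth. A regular barrier equal to $(\log(1/s))^k$ near zero fails for every $k>0$, since the ratio is $2^{1-k}$. One equal to $\exp\sqrt{\log(1/s)}$ near zero succeeds.

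## IV. Exact Orders for Analytic Data

Under a) and b) alone, the exponent $2$ in Theorem 1 cannot be raised (Example 3). We now add an assumption under which it can.

d) $n_1=1$, $X$ is a compact interval, $f$ and $g$ are real analytic, and $\phi$ is the power barrier of order $\alpha\ge0$.

For analytic data with several upper level variables, this covers the derivative along any fixed line segment, as needed in a line search.

Call a set or function *definable* if it is first-order definable in the real field with restricted analytic functions and real powers. This structure is o-minimal and polynomially bounded [12]. We use the following consequences [2].

- Derivatives of definable functions are definable. A definable function of one variable is $C^1$ outside a finite set and has one-sided limits in $[-\infty,\infty]$.
- Each point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set.
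- A definable function $\zeta(t)$ either vanishes for all small $t>0$, or $\zeta(t)/t^\rho$ has a finite nonzero limit for some real $\rho$.

In the latter case $t\zeta'(t)/\zeta(t)\to\rho$. Indeed, this limit exists by the first property, and l'Hôpital's rule identifies it with the limit of $\log|\zeta(t)|/\log t$.

Under a) and d), the maps $y$, $V$, $(x,r)\mapsto y^r(x)$ and $(x,r)\mapsto V^r(x)$ are definable when $x$ ranges over a compact interval. The next lemma converts a bound on the derivative in $r$ into a bound on the derivative in $x$.

*Lemma 4:* Let $e(x,r)$ and $N(x,r)>0$ be definable for $0<|x-\bar x|<\epsilon$ and $0<r<\epsilon$. Suppose that $e$ is $C^1$ there and that $|e|+r|\partial_re|\le N$. Then, near $(\bar x,0)$,

$$|x-\bar x|\,|\partial_xe|\le CN.$$

*Proof:* Otherwise $(\bar x,0,0)$ lies in the closure of the definable set of triples $(x,r,\tau)$ satisfying $\tau|x-\bar x||\partial_xe|\ge N$. Choose a definable curve $(x(t),r(t),\tau(t))$ in this set that tends to $(\bar x,0,0)$. Along it,

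$$t\frac{de}{dt}=tx'\,\partial_xe+\frac{tr'}{r}\,r\partial_re .$$

Apply the observation preceding the lemma to the components of $e$, to $r$, and to $x-\bar x$. The last of these is nonzero and tends to zero, so its exponent $\rho$ is positive. For small $t$ we obtain

$$|t\,de/dt|\le C|e|,\qquad |tr'/r|\le C,\qquad |tx'|\ge c|x-\bar x|.$$

Hence $|x-\bar x||\partial_xe|\le CN$ on the curve, which contradicts $\tau(t)\to0$. ∎

*Theorem 2:* Assume a), b) and d). Let $1<p\le\infty$ and $w=r^{1/(1+\alpha)}$. Then

$$\|\dot y^r-\dot y\|_{L^p(X)}\le Cw^{\beta},\qquad \beta=\min\Big\{\frac1{2p},\ \frac1p-\frac1{2+\alpha}\Big\}. \tag{24}$$

There is one problem, with quadratic data and five lower level variables, for which the error is at least $cw^\beta$ for every $\alpha$ and $p$. Consequently, the derivatives converge in $L^p$ for all problems of this class if and only if $p<2+\alpha$. They remain bounded in $L^p$ for all these problems if and only if $p\le2+\alpha$.

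*Proof (Upper Bound):* Fix $\bar x\in X$ and put $\delta=|x-\bar x|$. In a punctured neighborhood of $\bar x$, the response $y$ is $C^1$. Lemma 4 applied to $y(x)-\bar y$, together with (11), shows that $\dot y$ is bounded there.

Now apply Lemma 4 to $e=y^r-y$. By (16),

$$\delta\,|\dot y^r-\dot y|\le C\min\{\sqrt w,\delta+u\}.$$

For $\delta\le w$, (15) gives $|\dot y^r-\dot y|\le Cu/w$. Since $u\le\sqrt w$, the two estimates combine into

$$|\dot y^r(x)-\dot y(x)|\le C\,\frac{\min\{\sqrt w,\ \delta+u\}}{\delta+w}. \tag{25}$$

The quotient is at most $1+u/(\delta+w)$ for $\delta\le\sqrt w$, and at most $\sqrt w/\delta$ for $\delta\ge\sqrt w$. For $1<p<\infty$, the integral of its $p$th power is therefore at most $C(\sqrt w+u^pw^{1-p})$. Its supremum is at most $Cu/w$.

Finitely many of these neighborhoods cover $X$, so

$$\|\dot y^r-\dot y\|_{L^p(X)}\le C\big(w^{1/(2p)}+uw^{1/p-1}\big).$$

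Since $u/w=w^{-1/(2+\alpha)}$, this proves (24).

*(Lower Bound):* Examples 1 and 2 below have errors at least $cuw^{1/p-1}$ and $cw^{1/(2p)}$, respectively. Give them disjoint lower level variables, add their objectives, and impose both sets of constraints. The function (2) splits into a sum, so the combined problem satisfies both lower bounds. The final assertions follow from the sign of $\beta$ and the boundedness of $\dot y$. ∎

## V. Consequences for the Min–Max Problem

In the min–max problem, the upper level minimizes the function $-f$ that the lower level maximizes. Its objective is thus $-V$. For this case, [17, eq. (30a)] retains the barrier term at the upper level and minimizes $-V^r$. The gradient of this objective behaves better than the Jacobian of the response.

*Theorem 3:* Under a)–c), $\nabla V^r\to\nabla V$ in $L^p(X)$ for every finite $p\ge1$. If d) holds with $\alpha>0$, then

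$$\|\dot V^r-\dot V\|_{L^p(X)}\le Cw^{1/p},\qquad1<p<\infty,$$

and Example 1 attains this order.

*Proof:* As shown around (9), each partial derivative of $V^r$ is uniformly bounded and converges almost everywhere on every corresponding coordinate segment. The first assertion follows by dominated convergence.

Under d) with $\alpha>0$, (17) gives

$$0\le r\partial_rV^r=r\sum_i\phi(s_i)=\frac1\alpha\sum_i\lambda_is_i\le Cw.$$

Integration in $r$ yields $|V^r-V|\le Cw$. Lemma 4 and the boundedness of the derivatives then give

$$|\dot V^r(x)-\dot V(x)|\le \frac{Cw}{|x-\bar x|+w}$$

in a punctured neighborhood of each $\bar x$. The upper bound follows by integration and compactness.

In Example 1, $V(x)=|x|+x^2/2$ and $V^r$ is even. By (15), $\dot V^r\le1/2$ on an interval $(0,cw)$, whereas $\dot V\ge1$ there. This proves the lower bound. ∎

An upper level constraint $G(x,y^r(x))\le0$ is still differentiated through $\nabla y^r$. Theorems 1 and 2 therefore govern such constraints in the min–max problem as well.

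## VI. Some Examples

The following examples supply the lower bounds used above. In each of them the lower level objective is

$$f=y_1+\tfrac12|y|^2,$$

and the constraint $g_0=(|y|^2-4)/2\le0$ is imposed in addition to those listed. Its barrier multiplier is $\lambda_0$, and we put $\nu=1+\lambda_0$. We take $\Omega=(-1,1)^{n_1}$ and $X=[-\frac12,\frac12]^{n_1}$.

*Example 1:* Let $x\in R$, $y\in R^3$, and

$$g_1=x+\tfrac12(y_2+y_3)^2-y_1,\qquad g_2=-x+\tfrac12(y_2-y_3)^2-y_1,\qquad g_3=-y_2 .$$

The point $(\frac32,\frac12,0)$ is strictly feasible. Every feasible point has $y_1\ge|x|$, so $y(x)=(|x|,0,0)$. In particular, a leader with $F=y_3$ has an objective that is identically zero.

Let $\phi$ be any regular barrier. With $\sigma=\lambda_1+\lambda_2$ and $d=\lambda_1-\lambda_2$, the stationarity conditions for $y^r$ read

$$\sigma=1+\nu y_1,\qquad(\nu+\sigma)y_2+dy_3=r\psi(y_2),\qquad(\nu+\sigma)y_3+dy_2=0 .$$

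For $(x,r)$ near $(0,0)$ we have $\nu,\sigma\ge1$, $\nu+\sigma\le3$ and $|d|\le\sigma$. Hence $|y_3|\le y_2$, and

$$\frac{r\psi(y_2)}{y_2}=\nu+\sigma-\frac{d^2}{\nu+\sigma}\in[1,3].$$

By (4) and the monotonicity of $\psi$, it follows that $u/3\le y_2\le u$.

The problem is invariant under $(x,y_3)\mapsto(-x,-y_3)$, so $y_3^r(0)=0$. Choose $M\ge1$ with $(2M)^{-\kappa}\le1/4$, and put $x_r=Mw+u^2$. At $x=x_r$,

$$s_2=s_1+2x+2y_2y_3\ge2Mw .$$

By (3), $\lambda_2\le1/4$, and so $d=\sigma-2\lambda_2\ge1/2$. The third stationarity condition gives $|y_3^r(x_r)|\ge u/18$. Hölder's inequality on $(0,x_r)$ now yields

$$\|\dot y^r-\dot y\|_{L^p(X)}\ge\frac u{18}\,(Mw+u^2)^{1/p-1}. \tag{26}$$

For $p=2$, the right side tends to zero only if $u^2/w\to0$. For a power barrier $u^2\le w$, and the right side is at least $cuw^{1/p-1}$.

The example explains the criterion. The barrier displaces $y_2$ by an amount of order $u$, which opens an angle of that order between two otherwise parallel constraint gradients. As the multiplier passes from one constraint to the other, $y_3$ moves by order $u$ over an interval of length $O(w+u^2)$.

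*Example 2:* Let $x\in R$, $y\in R^2$, and

$$g_1=xy_2-y_1,\qquad g_2=-y_1 .$$

The point $(1,0)$ is strictly feasible, and $y(x)=0$. For a power barrier, $\lambda_i=(w/s_i)^{1+\alpha}$, and stationarity gives

$$\lambda_1+\lambda_2=1+\nu y_1,\qquad y_2=-\lambda_1x/\nu .$$

Thus $s_1=s_2+\lambda_1x^2/\nu\ge s_2$, so $\lambda_1\le\lambda_2$. For $(x,r)$ near $(0,0)$ it follows that $\lambda_1\le1$, $\lambda_2\ge1/2$ and $s_2\le2w$.

At $x=\sqrt w$ we get $s_1\le3w$. Hence $\lambda_1\ge3^{-1-\alpha}$ and $|y_2^r|\ge c\sqrt w$ there. Since $y_2^r(0)=0$, Hölder's inequality gives

$$\|\dot y^r-\dot y\|_{L^p(X)}\ge cw^{1/(2p)}.$$

*Example 3:* This variant of Robinson's example [13] shows that, for $p>2$, neither $n_1=1$ nor analyticity can be omitted from Theorem 2. Let $y\in R^2$, with constraints

$$\pm\big(t(x)+\tau(x)y_2\big)\le y_1,$$

where $|t|,|\tau|<1$. The point $(\frac32,0)$ is strictly feasible. Wherever $\tau>0$ and $|t|\le\tau^2$, the solution is $y=(0,-t/\tau)$, with multipliers $(1\pm t/\tau^2)/2$.

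First take $n_1=2$, $t=x_1$ and $\tau=x_2^k$, with $k$ a positive integer. Then

$$\int_X|\nabla y|^pdx\ge2\int_0^{1/2}x_2^{k(2-p)}dx_2,$$

which is infinite when $k(p-2)\ge1$.

Next take $n_1=1$ and the $C^\infty$ functions $t=e^{-1/x^2}\sin(\pi/x)$ and $\tau=e^{-1/x^4}$, both zero at the origin. Uniformly on the intervals $|x-1/j|\le e^{-2j^4}$, we have $\tau\sim e^{-j^4}$ and $|\dot t|\sim\pi j^2e^{-j^2}$ as $j\to\infty$. For large $j$, therefore, $|t|\le\tau^2$ there, and

$$|\dot y_2|\ge|\dot t|/\tau-|\dot\tau|\ge e^{j^4-j^2}.$$

The $j$th interval contributes at least $2e^{(p-2)j^4-pj^2}$ to $\int_X|\dot y|^pdx$, so this integral is infinite for every $p>2$.

In both cases the $L^p$ error is infinite for every barrier and every $r$, because $\nabla y^r$ is bounded on $X$.

Table I lists the worst-case orders of Theorem 2 for three barriers. By (6), the Hessian of $P^r$ in $y$ at its minimizer has norm $O(1/w)$. Equal values of $w$ thus compare the barriers under the same bound on ill-conditioning.

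**TABLE I**

| Barrier | $w$ | $L^2$ error | $L^\infty$ error | $L^p$ convergence |
|---|---|---|---|---|
| $-\log s$ | $r$ | $1$ | $w^{-1/2}=r^{-1/2}$ | $p<2$ |
| $1/s$ | $r^{1/2}$ | $w^{1/6}=r^{1/12}$ | $w^{-1/3}=r^{-1/6}$ | $p<3$ |
| $1/(2s^2)$ | $r^{1/3}$ | $w^{1/4}=r^{1/12}$ | $w^{-1/4}=r^{-1/12}$ | $p<4$ |

## VII. Conclusion

For a strongly convex $C^2$ lower level with a bounded feasible set and a Slater point, the convergence theory of [17] extends to mean-square convergence of the gradients for exactly those regular separable barriers that satisfy $\phi'(s)=o(s|\phi'(s^2)|)$. No higher exponent is possible in this generality. For analytic data along a line and a power barrier of order $\alpha$, the threshold becomes $2+\alpha$, and we have determined the worst-case order on both sides of it. In this respect the inverse barrier is strictly better than the logarithmic barrier, although its worst root-mean-square error on analytic problems decreases only like $r^{1/12}$.

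These results concern gradient errors over a region or a segment. They do not assert convergence of stationary points of the approximate problems. Nonseparable barriers, which [17] also allows, remain to be classified.
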